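# Line-Constrained Optimal Frequency Control without Communication or Clock Synchronization in Linearized Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverter-based resources (IBRs) can restore the grid frequency at least cost while respecting capacity and line limits, but primal-dual algorithms for this task exchange messages between buses. This paper gives an algorithm that uses neither messages nor synchronized clocks, and determines the best worst-case convergence rate of error-tolerant local controllers up to logarithmic factors. We assume DC power flow, a constant feasible load, convex and possibly nonsmooth costs, a nonzero control range at every bus, and stable linear inverter dynamics of which each bus knows only its own droop coefficient. Each bus measures its frequency and its line flows, and has a timer with the correct rate and an arbitrary offset. From every initial state, the algorithm i) respects the capacity limits at all times, ii) converges under exact measurements to an optimal dispatch with error $O(t^{-1}\log^{1+\varepsilon}t)$, for any chosen $\varepsilon>0$, and iii) converges to the optimal set under integrable measurement errors. Conversely, every deterministic local controller with property iii) has a non-integrable error on some instance with quadratic costs, even if it has a common clock and the full network model.

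**Index Terms.** Secondary frequency control, grid-forming inverter, grid-following inverter, communication-free control, convergence rate, lower bound.

## I. Introduction

Power systems increasingly rely on grid-forming (GFM) and grid-following (GFL) inverters for frequency regulation. After a disturbance, their setpoints should return the frequency to its nominal value at least cost, without overloading any device or line. Because the devices are numerous, it is important to know how much coordination infrastructure this task requires.

Primal-dual designs, which build on [2], handle line limits by exchanging multipliers and virtual angles between neighbors [3], [4]. Later work treats nonsmooth costs [5] and communication delays [6], and exponential convergence is proved in [4] when the limits are omitted. Wang and Chen [1] developed this approach for mixed GFM and GFL networks. Their main theorem asserts global convergence to an optimal solution for twice continuously differentiable convex costs under Slater's condition. It requires neighbor communication, the line susceptances and a specific inverter model, and it gives no rate.

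Communication-free controllers have weaker guarantees. Local integral control restores the frequency, but it is only near-optimal [7] and is sensitive to measurement bias [8]. Leaky integral control equalizes marginal costs but leaves a frequency offset [9]. Timed switching [10] and small-signal injection [11] address frequency restoration and power sharing, and [12] derives real-time prices from frequency measurements. A local law without line limits is also proposed in [1]. It is an integral controller and is not exactly optimal in general (Appendix B). Table I compares the closest methods.

**Table I. Comparison of secondary frequency control methods.**

| Method | Communication | Frequency restored | Dispatch | Line limits |
|---|---|---|---|---|
| Primal-dual [1], [3]–[5] | Required | Yes | Optimal | Yes |
| Local integral [7] | None | Yes | Near-optimal | No |
| Leaky integral [9] | None | Approximately | Near-optimal | No |
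| This paper | None, and no clock synchronization | Yes | Optimal | Yes |

This paper studies the problem of [1] with DC power flow, a constant feasible load and a nonzero control range at every bus. Its contributions are as follows.

1. We obtain global convergence to an optimal operating point, with line limits on any connected network, using no communication and no clock synchronization. The timers need the correct rate, but their offsets are arbitrary. The costs need only be convex, and the inverters may have any stable linear dynamics with a droop characteristic (Theorem 1).
2. With exact measurements, the cost gap, frequency deviation and line overload are $O(t^{-1}\log^{1+\varepsilon}t)$. They still tend to zero under integrable measurement errors (Theorem 1).
3. No deterministic local controller that tolerates such errors can guarantee an integrable error. In particular, the rate $O(t^{-1}\log^{-1-\varepsilon}t)$ is impossible, so the exponent $1$ is optimal (Theorem 3 and Corollary 1).

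Several ingredients come from earlier work. Reading a gradient from the response of a reciprocal network to a small perturbation is the idea of equilibrium propagation [13], applied to phase oscillators in [14]. The circuit structure of nodal prices is described in [15]. Our iteration combines accelerated dual averaging [16], [17] with an increasing quadratic penalty, for which $O(1/k)$ rates are known [18], [19]. The benefit of a compact domain under gradient errors was observed in [20]. The lower bound splices two executions, a standard device in distributed computing [21]. What is added here is a local gradient measurement that cancels timer offsets and unknown dynamics, its closed-loop analysis, and the two nearly matching bounds.

## II. Dynamic Models and Problem Formulation

This section describes the plant, the optimal frequency control problem, and the information available to a bus.

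### A. Dynamic Models of Inverters and Power Network

The network is a connected graph with $n\ge2$ buses, incidence matrix $C$, positive diagonal susceptance matrix $B$, and Laplacian $L=CBC^\top$. Let $p$, $d$, $\omega$ and $\theta$ be the vectors of setpoints, constant net loads, frequency deviations and angles. Let $P$ be the vector of line flows. In terms of angles, the model of [1] is

$$M\dot\omega=-D\omega+p-d-CP,\tag{1}$$

$$\dot\theta=\omega,\qquad P=BC^\top\theta.\tag{2}$$

Here $M$ and $D$ are diagonal and $D_i>0$ is the droop coefficient. We have $M_i>0$ at GFM buses and $M_i=0$ at GFL buses. We keep (2) and replace (1) by a weaker requirement.

**Assumption 1.** Equation (2) holds, and $o=(\omega,P)$ is the output of a finite-dimensional linear time-invariant system with input $(p,d)$, state $\xi$ and a Hurwitz state matrix. Its equilibria satisfy the droop law $D\omega=p-d-CP$.

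Appendix A verifies this for (1)–(2). The assumption also admits linear models of setpoint filters, phase-locked loops and governors, provided that primary control is stable.

Let $\bar D=\mathbf 1^\top D\mathbf 1$, $\Pi=I-D\mathbf 1\mathbf 1^\top/\bar D$ and $G=\Pi^\top L^\dagger\Pi$. The identities $\mathbf 1^\top\Pi=0$, $L\Pi^\top=L$ and $\Pi^2=\Pi$ give

$$G=G^\top,\qquad LG=\Pi,\qquad GL=\Pi^\top,\qquad GLG=G.\tag{3}$$

For a constant setpoint $q$, denote the equilibrium by $\xi^s(q)$. The flows are constant there, so all frequencies agree. The droop law then gives the output $o^s(q)=(\omega^s(q)\mathbf 1,P^s(q))$, where

$$\omega^s(q)=\mathbf 1^\top(q-d)/\bar D,\qquad P^s(q)=BC^\top G(q-d).\tag{4}$$

By stability, there are $\Gamma,\lambda>0$ such that, for all $q$ and $t\ge s$,

$$\|\xi(t)-\xi^s(q)\|+\|o(t)-o^s(q)\|\le\Gamma \mathrm e^{-\lambda(t-s)}\|\xi(s)-\xi^s(q)\|+\Gamma\sup_{[s,t]}\|p-q\|.\tag{5}$$

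### B. Optimal Frequency Control (OFC) Problem

Let $\mathcal P=\prod_i\mathcal P_i$ and $\mathcal F=\prod_l\mathcal F_l$ be the products of the closed intervals of admissible setpoints and flows. The OFC problem of [1] is

$$\min_{p,\theta}\ c(p)=\sum_ic_i(p_i)\quad\text{s.t.}\quad p-d=L\theta,\quad p\in\mathcal P,\quad BC^\top\theta\in\mathcal F.\tag{6}$$

**Assumption 2.** Each $c_i:\mathbb R\to\mathbb R$ is convex, each $\mathcal P_i$ is compact with positive length, and (6) is feasible.

Let $\mathcal S$ be the set of feasible dispatches $p$, and let $c^*$ be the optimal value. We measure the error of the physical system by

$$E(t)=|c(p(t))-c^*|+\operatorname{dist}(p(t),\mathcal S)+\|\omega(t)\|+\operatorname{dist}(P(t),\mathcal F).\tag{7}$$

By compactness, $E(t)\to0$ implies that $p(t)$ approaches the optimal set.

### C. Local Information

Bus $i$ knows $c_i$, $\mathcal P_i$, $D_i$ and the limits of its incident lines. It measures $\hat o_i=o_i+\zeta_i$, where $o_i$ consists of $\omega_i$ and the incident flows, and $\zeta_i$ is a locally integrable error. The two ends of a line have separate errors.

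At time $t\ge0$, the timer of bus $i$ reads $t+\tau_i$. The offsets $\tau_i\ge0$ are arbitrary, and no bound on $\bar\tau=\max_i\tau_i$ is known to the buses.

## III. Local Control Algorithm Design

We first express the network constraints through a penalty whose gradient is physically measurable. We then give an iteration that uses this gradient, and a local implementation of it.

### A. Modified OFC Problem

Define the steady-state overload $v(q)=P^s(q)-\operatorname{Proj}_{\mathcal F}P^s(q)$, and let

$$\Phi(q)=\tfrac12\bar D\,\omega^s(q)^2+\tfrac12v(q)^\top B^{-1}v(q),\qquad\delta(q)=\sqrt{2\Phi(q)}.\tag{8}$$

By (3) and (4), $\mathcal S=\{q\in\mathcal P:\delta(q)=0\}$.

**Lemma 1.** The function $\delta$ is convex, and $\Phi$ has the Lipschitz gradient

$$\nabla\Phi(q)=\omega^s(q)\mathbf 1+GCv(q).\tag{9}$$

Under Assumption 2, there are $H,\Lambda\ge0$ such that, for all $q\in\mathcal P$,

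$$\operatorname{dist}(q,\mathcal S)\le H\delta(q),\qquad c(q)+\Lambda\delta(q)\ge c^*.\tag{10}$$

*Proof:* The number $\delta(q)$ is the distance from $(\bar D^{1/2}\omega^s(q),B^{-1/2}P^s(q))$, which is affine in $q$, to the box $\{0\}\times B^{-1/2}\mathcal F$. This gives convexity and smoothness. The chain rule and $G=G^\top$ give (9).

Hoffman's theorem [22] states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the norm of the violation. This is the first bound in (10). The second follows because $c$ is Lipschitz on $\mathcal P$. ∎

The first term in (9) is the steady frequency. The second is, up to a common rotation, the change of angles caused by the balanced injection $Cv$. Bus $i$ can compute its own component of that injection from its line meters.

### B. Accelerated Dual-Averaging Method

Fix $\kappa\in(0,1]$. The parameters

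$$\eta_k=\log^\kappa(k+3),\qquad\gamma_k=\eta_k^{-1/2},\qquad T_k=\eta_k\log(k+3)\tag{11}$$

do not depend on the network. Given an estimate $g_k$ of $\gamma_k\nabla\Phi(y_k)$, the iteration is

$$y_k=x_{k-1}+(z_{k-1}-x_{k-1})/k,\tag{12a}$$

$$\mu_k=(1-1/k)\mu_{k-1}+g_k,\tag{12b}$$

$$z_k=\arg\min_{z\in\mathcal P}\Big\{c(z)+\mu_k^\top z+\frac{\eta_k}{2k}\|z\|^2\Big\},\tag{12c}$$

$$x_k=x_{k-1}+(z_k-x_{k-1})/k.\tag{12d}$$

Thus $\mu_k$ is a leaky integrator with vanishing leak, $z_k$ is a regularized response to the price $-\mu_k$, and $x_k$ is the running average of these responses. All four steps separate over the buses. No line multiplier is stored, so the two ends of a line have no copies to keep consistent.

### C. Local Optimal IBR Control Algorithm

Let $t_0=0$ and $t_k=t_{k-1}+5T_k$. A bus is in *epoch* $k$ while its own timer lies in $[t_{k-1},t_k)$. An epoch has five *phases* of length $T_k$. *Window* $j$ is the middle half of phase $j$, and $\langle\cdot\rangle_j$ denotes the average over it. The *gap* is the interval between windows 2 and 3. It has the same length as a window.

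Let $\operatorname{sat}_i$ clip a number to magnitude at most half the length of $\mathcal P_i$. For $y\in\mathcal P_i$ and a clipped number $u$, at least one of $y\pm u$ lies in $\mathcal P_i$. Hence

$$\operatorname{Step}_i(y,u)=\begin{cases}(y,\ y+u),&y+u\in\mathcal P_i,\\(y-u,\ y),&\text{otherwise}\end{cases}$$

is a pair of admissible setpoints whose difference is $u$.

**Algorithm 1** (at bus $i$). Start from any $x_i,z_i\in\mathcal P_i$ and $\mu_i\in\mathbb R$, and hold $p_i=x_i$ until an epoch begins. In epoch $k$:

1. Compute $y_i$ by (12a) and apply it in phase 1. For each incident line $l$, set $\hat v_l=\langle\hat P_l\rangle_1-\operatorname{Proj}_{\mathcal F_l}\langle\hat P_l\rangle_1$.
2. Set $u_i=\operatorname{sat}_i(\gamma_k\sum_lC_{il}\hat v_l)$. Apply the two entries of $\operatorname{Step}_i(y_i,u_i)$ in phases 2 and 3, and record
$$r_i=\int_{\text{gap}}\hat\omega_i\,dt-\int_{\text{window 2}}\hat\omega_i\,dt.$$
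3. Set $w_i=\operatorname{sat}_i(D_ir_i)$. Apply the two entries of $\operatorname{Step}_i(y_i,w_i)$ in phases 4 and 5.
4. Update $\mu_i,z_i,x_i$ by (12b)–(12d) with
$$g_i=\gamma_k\langle\hat\omega_i\rangle_1+r_i-\big(\langle\hat\omega_i\rangle_5-\langle\hat\omega_i\rangle_4\big).\tag{13}$$

**Remark 1.** Long phases alone do not remove the effect of the offsets. The buses switch at different instants, so a balanced step $u$ is temporarily unbalanced. Summing (1) over the buses and integrating shows that this rotates all angles by $\sum_i\tau_iu_i/\bar D$. This rotation has the same order as the signal $Gu$, however large $T_k$ is. Step 3 uses the grid frequency to compute the $D$-weighted mean of $r$, and (13) subtracts it. This cancels any common rotation, including one caused by unknown inverter lags. ∎

The main result follows. Its proof is in Section IV.

**Theorem 1.** Let Assumptions 1 and 2 hold. For all initial states of the plant and controllers and all timer offsets, Algorithm 1 keeps $p(t)\in\mathcal P$ for all $t\ge0$ and has the following properties.

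(A) *(Convergence and rate.)* Suppose $\int_0^\infty(1+t)\|\zeta(t)\|\,dt<\infty$, as is the case for exact measurements. Then
$$(p(t),\omega(t),P(t))\to(p^*,0,P^s(p^*)),\qquad E(t)=O\big(t^{-1}\log^{1+2\kappa}t\big),$$
where $p^*$ is the optimal dispatch of least Euclidean norm.

(B) *(Error tolerance.)* Suppose only that $\int_0^\infty\|\zeta(t)\|\,dt<\infty$. Then $E(t)\to0$. If in addition $\mathcal S$ meets the interior of $\mathcal P$, then $\mu_k$ is bounded.

**Remark 2.** The theorem is asymptotic. Its constants depend on the instance, the initial state, the offsets and the errors. They can be very large, since the proof waits until $T_k\ge8\bar\tau$. The averaging weight $1/k$ also makes the response to a late load change slow. As in [1], line limits are enforced in the limit. Convergence is asserted for the physical variables. The statement in [1] also covers the multipliers, but that part can fail (Appendix B). ∎

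## IV. Theoretical Convergence Analysis

We analyze (12) for a general convex problem with inexact gradients, and then show that Algorithm 1 supplies such gradients. Constants in $O(\cdot)$ do not depend on $k$ or $t$.

### A. General Optimization Problem Formulation

Consider

$$c^*=\min\{c(x):x\in\mathcal X,\ \delta(x)=0\}.\tag{14}$$

**Assumption 3.** The set $\mathcal X$ is compact and convex, with diameter $R$. The functions $c,\delta:\mathbb R^n\to\mathbb R$ are convex and $\delta\ge0$. The function $\Phi=\delta^2/2$ is differentiable, with $\ell$-Lipschitz gradient on $\mathcal X$. Problem (14) is feasible, and $c+\Lambda\delta\ge c^*$ on $\mathcal X$ for some $\Lambda\ge0$.

By Lemma 1, the OFC problem satisfies this assumption with $\mathcal X=\mathcal P$.

### B. Key Convergence Result

**Theorem 2.** Under Assumption 3, run (12) on $\mathcal X$ for $k>k_0\ge0$ from any $x_{k_0},z_{k_0}\in\mathcal X$ and any $\mu_{k_0}$, with $g_k=\gamma_k\nabla\Phi(y_k)+e_k$. Let $U_k=\eta_k+\sum_{j=k_0+1}^kj\|e_j\|$. Then:

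(A) $|c(x_k)-c^*|+\delta(x_k)=O(U_k/k)$.

(B) If $\sum_kk\|e_k\|<\infty$, then $x_k$, $y_k$ and $z_k$ converge to the least-norm solution $x^*$ of (14).

(C) If $\sum_k\|e_k\|<\infty$ and some feasible point is interior to $\mathcal X$, then $\mu_k$ is bounded.

### C. Proof of Theorem 2

The iterates $x_k,y_k,z_k$ lie in $\mathcal X$, and

$$kx_k=(k-1)x_{k-1}+z_k,\qquad x_k-y_k=(z_k-z_{k-1})/k.\tag{15}$$

For $k>k_0$, the point $z_k$ minimizes over $\mathcal X$ the $\eta_k$-strongly convex function
$$\Psi_k(z)=kc(z)+k\mu_k^\top z+\tfrac12\eta_k\|z\|^2.$$
For a feasible point $\bar x$, define

$$S_k=\Psi_k(\bar x)-\Psi_k(z_k),\qquad V_k=k\big(c(x_k)-c(\bar x)\big)+\gamma_kk^2\Phi(x_k)+S_k.$$

Strong convexity gives $S_k\ge\frac12\eta_k\|z_k-\bar x\|^2$. Put $b_k=\eta_k-\eta_{k-1}$. This sequence is positive and nonincreasing, because $\eta_k$ is increasing and concave. Choose $k_1>k_0$ such that $\eta_{k-1}\ge\gamma_k\ell$ for all $k>k_1$.

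**Lemma 2.** For $k>k_1$,

$$V_k\le V_{k-1}+Rk\|e_k\|-b_k\,\bar x^\top(z_k-\bar x).\tag{16}$$

*Proof:* Define the affine function $m(z)=2\Phi(y_k)+\nabla\Phi(y_k)^\top(z-y_k)$. Then

$$m(z)\le\delta(y_k)\delta(z).\tag{17}$$

If $\delta(y_k)>0$, this is the gradient inequality for $\delta$ multiplied by $\delta(y_k)$. Otherwise $y_k$ minimizes $\Phi$ and both sides vanish. In particular, $m(\bar x)\le0$.

Smoothness of $\Phi$ and (15) give
$$k^2\Phi(x_k)\le k(k-1)m(x_{k-1})+km(z_k)-k^2\Phi(y_k)+\tfrac\ell2\|z_k-z_{k-1}\|^2.$$
By (17) and Young's inequality, $k(k-1)m(x_{k-1})\le k^2\Phi(y_k)+(k-1)^2\Phi(x_{k-1})$. Hence

$$k^2\Phi(x_k)\le(k-1)^2\Phi(x_{k-1})+km(z_k)+\tfrac\ell2\|z_k-z_{k-1}\|^2.\tag{18}$$

Next, (12b) gives $\Psi_k(z)=\Psi_{k-1}(z)+c(z)+kg_k^\top z+\frac12b_k\|z\|^2$. We also have
$$\begin{aligned}
\Psi_{k-1}(z_k)&\ge\Psi_{k-1}(z_{k-1})+\tfrac12\eta_{k-1}\|z_k-z_{k-1}\|^2,\\
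g_k^\top(\bar x-z_k)&\le-\gamma_km(z_k)+R\|e_k\|,\\
\|\bar x\|^2-\|z_k\|^2&\le-2\bar x^\top(z_k-\bar x),
\end{aligned}$$
where the second line uses $m(\bar x)\le0$. Therefore

$$\begin{aligned}S_k\le{}&S_{k-1}-\tfrac12\eta_{k-1}\|z_k-z_{k-1}\|^2+c(\bar x)-c(z_k)\\&-\gamma_kkm(z_k)+Rk\|e_k\|-b_k\bar x^\top(z_k-\bar x).\end{aligned}\tag{19}$$

Add (19), $\gamma_k$ times (18), and the convexity inequality $kc(x_k)\le(k-1)c(x_{k-1})+c(z_k)$. Since $\gamma_k\le\gamma_{k-1}$ and $\gamma_k\ell\le\eta_{k-1}$, we obtain (16). ∎

Summing (16) and using $|\bar x^\top(z_k-\bar x)|\le R\|\bar x\|$ gives a constant $K$ with

$$V_k\le KU_k,\qquad k\ge k_1.\tag{20}$$

*Part (A).* Take $\bar x=x^*$ and put $h_k=k\delta(x_k)$. Assumption 3 gives

$$V_k\ge-\Lambda h_k+\tfrac12\gamma_kh_k^2+\tfrac12\eta_k\|z_k-x^*\|^2.\tag{21}$$

Thus either $h_k\le2(\Lambda+1)/\gamma_k$, or $h_k\le V_k\le KU_k$. Since $1/\gamma_k\le\eta_k\le U_k$, both cases give $h_k=O(U_k)$. The cost estimate follows from $-\Lambda h_k\le k(c(x_k)-c^*)\le V_k$.

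*Part (B).* Keep $\bar x=x^*$ and let $\sigma_k=x^{*\top}(x_k-x^*)$. By (A), every cluster point of $x_k$ is optimal. Since $x^*$ is the projection of the origin onto the optimal set, $\liminf\sigma_k\ge0$. By (15) and summation by parts,
$$A_k:=\sum_{j=k_1+1}^kb_j\,x^{*\top}(z_j-x^*)=kb_k\sigma_k+\sum_{j=k_1+1}^{k-1}j(b_j-b_{j+1})\sigma_j-k_1b_{k_1+1}\sigma_{k_1}.$$
The coefficients of $\sigma_{k_1+1},\dots,\sigma_k$ are nonnegative, and their sum is $\eta_k+O(1)$. As $\eta_k\to\infty$, it follows that $\liminf A_k/\eta_k\ge0$.

Summing (16) now gives $V_k\le O(1)-A_k$. Minimizing the right side of (21) over $h_k$, we obtain
$$\tfrac12\eta_k\|z_k-x^*\|^2\le O(1)-A_k+\tfrac12\Lambda^2\eta_k^{1/2}.$$
Division by $\eta_k$ shows that $z_k\to x^*$. By (15), $x_k$ and $y_k$ have the same limit.

*Part (C).* Let $\bar x$ be feasible, with the closed ball of radius $\rho>0$ about it contained in $\mathcal X$. Here $U_k=O(k)$, so (20) gives $S_k=O(k)$. For $\mu_k\ne0$,
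$$S_k\ge\Psi_k(\bar x)-\Psi_k\big(\bar x-\rho\mu_k/\|\mu_k\|\big)\ge k\rho\|\mu_k\|-O(k).$$
Hence $\mu_k$ is bounded. ∎

### D. Proof of Theorem 1

The setpoints are piecewise constant and are determined by earlier measurements, so the closed loop has a unique solution. They lie in $\mathcal P$ by construction, and hence $\xi$ is bounded.

Assume from now on that $\zeta$ is integrable. Let $\nu_k$ be the sum over $i$ of the integral of $\|\zeta_i\|$ over epoch $k$ of bus $i$, and put
$$\epsilon_k=\nu_k+T_k\mathrm e^{-\lambda T_k/8}.$$
Then $\sum_k\nu_k<\infty$. Also $\sum_kkT_k\mathrm e^{-\lambda T_k/8}<\infty$, because $T_k/\log k\to\infty$.

A vector associated with epoch $k$ collects the values that the buses use in their own epochs $k$. Let $q^1,\dots,q^5$ be the setpoint vectors of the five phases.

**Lemma 3.** For all sufficiently large $k$,
$$g_k=\gamma_k\nabla\Phi(y_k)+O(\epsilon_k),\qquad\max_j\|q^j-y_k\|=O\big(\delta(y_k)+\epsilon_k\big).$$

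*Proof:* Write $T=T_k$ and $\epsilon=\epsilon_k$. Take $k$ large enough that every bus runs the whole epoch and $T\ge8\bar\tau$.

*1) Windows.* Let $s_j=t_{k-1}+(j-1)T$. Bus $i$ enters phase $j$ at the true time $s_j-\tau_i$. Hence $p=q^j$ on $[s_j,s_j+T-\bar\tau)$, and (5) gives

$$\|\xi-\xi^s(q^j)\|+\|o-o^s(q^j)\|=O(\epsilon/T)\quad\text{on }I_j=[s_j+T/8,\ s_j+T-\bar\tau).\tag{22}$$

Window $j$ of every bus lies in $I_j$. Each measured window average therefore equals its steady value up to $O(\epsilon/T)$.

*2) The first step.* Projection is nonexpansive, so before clipping

$$u=\gamma_kCv(y_k)+O(\epsilon/T).\tag{23}$$

This tends to zero, because $v$ is bounded on $\mathcal P$. Clipping is thus inactive for large $k$. We have $q^3-q^2=u$, and $\mathbf 1^\top C=0$ gives $\mathbf 1^\top u=O(\epsilon/T)$.

Put $\tilde\omega=\omega-\omega^s(q^2)\mathbf 1$. By (4) and (22), $\tilde\omega=O(\epsilon/T)$ on $I_2\cup I_3$. Let $s_\pm=s_3\pm T/4$ and
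$$\Delta=\int_{s_-}^{s_+}\tilde\omega\,dt.$$
The gap of bus $i$ is $[s_--\tau_i,s_+-\tau_i]$, which differs from $[s_-,s_+]$ only within $I_2\cup I_3$. The constant $\omega^s(q^2)$ cancels in $r_i$, because the gap and the window have equal lengths. Thus $r=\Delta+O(\epsilon)$. Using $\Pi^\top\mathbf 1=0$, (2), (3) and (22), we find

$$\Pi^\top\Delta=GC\big(P(s_+)-P(s_-)\big)=GLGu+O(\epsilon)=Gu+O(\epsilon).\tag{24}$$

*3) Size of the response.* On $[s_-,s_3-\bar\tau)$ we have $\tilde\omega=O(\epsilon/T)$. On $[s_3-\bar\tau,s_3]$ we have $\|p-q^2\|\le\|u\|$. By (5), both $\tilde\omega$ and $\xi-\xi^s(q^2)$ are $O(\|u\|+\epsilon/T)$ there.

Since $\xi^s$ is affine, $\xi(s_3)-\xi^s(q^3)$ obeys the same bound. Applying (5) with $q=q^3$ gives
$$\tilde\omega(t)=O\big(\mathrm e^{-\lambda(t-s_3)}\|u\|+\epsilon/T\big),\qquad t\in[s_3,s_+].$$
Integration over the three intervals yields $\Delta=O(\|u\|+\epsilon)$. Hence $r=O(\|u\|+\epsilon)$, which tends to zero.

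*4) The second step.* For large $k$ it follows that $q^5-q^4=w=Dr$. By (4) and (22),
$$\langle\hat\omega_i\rangle_5-\langle\hat\omega_i\rangle_4=\mathbf 1^\top Dr/\bar D+O(\epsilon).$$
Therefore (13) reads
$$g_k=\gamma_k\omega^s(y_k)\mathbf 1+\Pi^\top r+O(\epsilon).$$
Equations (24), (23) and (9) give the first claim. The second follows from $\|q^j-y_k\|\le\|u\|+\|w\|$ and $\|v(y_k)\|=O(\delta(y_k))$. ∎

Choose $k_0$ so that Lemma 3 holds for $k>k_0$, and put
$$W_k=\frac1k\Big(\eta_k+\sum_{j=k_0+1}^kj\epsilon_j\Big).$$
Then $W_k\ge\max\{1/k,\epsilon_k\}$, and $kW_k$ is nondecreasing. The functions $c$ and $\delta$ are Lipschitz on $\mathcal P$, so Theorem 2(A) and (15) give

$$|c(y_k)-c^*|+\delta(y_k)=O(W_k).\tag{25}$$

For large $k$ and $t\in[t_{k-2},t_k]$, every bus is in epoch $k-1$, $k$ or $k+1$. Since $\|y_{k+1}-y_k\|\le2R/k$, Lemma 3 and (25) give $\|p(t)-y_k\|=O(W_{k+1})$ on this interval. Apply (5) with $q=y_k$ and $s=t_{k-2}$, and note that $\mathrm e^{-5\lambda T_{k-1}}=O(1/k)$. Together with (10) and (25), this yields

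$$\|p(t)-y_k\|+\|o(t)-o^s(y_k)\|+E(t)=O(W_{k+1}),\qquad t\in[t_{k-1},t_k].\tag{26}$$

Since $\sum_k\epsilon_k<\infty$, Kronecker's lemma gives $W_k\to0$. With Theorem 2(C), this proves part (B).

Under the hypothesis of part (A), $\sum_kk\nu_k<\infty$, because no bus begins epoch $k$ before time $k-1-\bar\tau$. Hence $\sum_kk\epsilon_k<\infty$. Theorem 2(B) and (26) give the stated limit. Finally, $k-1\le t\le5kT_k$ on $[t_{k-1},t_k]$, so
$$E(t)=O(\eta_k/k)=O(\eta_kT_k/t)=O\big(t^{-1}\log^{1+2\kappa}t\big).$$
This completes the proof of Theorem 1. ∎

## V. Lower Bound on the Convergence Rate

This section shows that the exponent in Theorem 1 cannot be improved, even within a much larger class of controllers.

### A. Local Policies

Fix a plant satisfying Assumption 1, its initial state, the costs and the limits. A *local policy* gives each bus a deterministic rule that produces a measurable setpoint $p_i(t)\in\mathcal P_i$ from the true time $t$, its own load $d_i$, and the history of $\hat o_i$. The rules may depend on all the fixed data, may be discontinuous, and may have unlimited memory. They are not given the loads or measurements of other buses.

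A policy is *tolerant* if, for every feasible load and every bounded integrable error $\zeta$, the closed loop has a solution on $[0,\infty)$ and every solution satisfies $E(t)\to0$. By Theorem 1(B), Algorithm 1 with any fixed initialization is tolerant.

For a set $\mathcal I$ of buses, the *splice* of vectors $a$ and $a'$ agrees with $a$ on $\mathcal I$ and with $a'$ elsewhere.

### B. Key Impossibility Result

**Theorem 3.** Let the loads $d,d'$ have optimal dispatches $q,q'$ with $q-d=q'-d'$. Suppose that, for some $\mathcal I$, the splice $q''$ of $q,q'$ is not optimal for the splice $d''$ of $d,d'$. Let $p,p'$ be the setpoints produced by a tolerant local policy under $d,d'$ with exact measurements. Then
$$\int_0^\infty\big(\|p(t)-q\|+\|p'(t)-q'\|\big)\,dt=\infty.$$

*Proof:* Suppose that the integral is finite. We have $q''\in\mathcal P$ and $q''-d''=q-d$, so $q''$ is feasible for $d''$. By (4), the three pairs of dispatch and load have the same steady output $\bar o$.

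Let $o,o'$ be the outputs of the two runs. Apply the splice $p''(t)$ of $p(t),p'(t)$ to the plant in open loop under the load $d''$, and call the output $o''$. The deviations $p-q$, $p'-q'$ and $p''-q''$ are bounded and integrable. Since the plant is linear and exponentially stable, so are $o-\bar o$, $o'-\bar o$ and $o''-\bar o$. Hence
$$\zeta_i=\begin{cases}o_i-o_i'',&i\in\mathcal I,\\o_i'-o_i'',&i\notin\mathcal I\end{cases}$$
is a bounded integrable error.

With this error, a bus in $\mathcal I$ has exactly the load and measurements of the first run, and every other bus has those of the second run. Thus $p''$ is a closed-loop solution under $d''$ and $\zeta$. Along a sequence of times tending to infinity, $p''(t)\to q''$, whose cost exceeds the optimum. This contradicts tolerance. ∎

**Corollary 1.** In each of the following settings, every tolerant local policy has $\int_0^\infty E(t)\,dt=\infty$ under exact measurements for at least one of the two loads.

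(A) There are two buses, with $c_i(p)=p^2$, $\mathcal P_i=[-7,7]$ and $\mathcal F=[-1,1]$. The loads are $(-5,-1)$ and $(1,5)$.

(B) The network is arbitrary, with $0$ interior to $\mathcal F$, $c_i(p)=|p+1|+|p|+|p-1|$ and $\mathcal P_i=[-2,2]$. The loads are $-\mathbf 1$ and $\mathbf 1$.

*Proof:* In (A), the feasible dispatches are $(d_1+P,d_2-P)$ with $|P|\le1$. For both loads, the derivative of the cost in $P$ is $4P-8\le-4$. The optima are therefore $(-4,-2)$ and $(2,4)$, and both have net injection $(1,-1)$. With $\mathcal I=\{2\}$, the spliced load is $(1,-1)$ and the spliced dispatch is $(2,-2)$. The feasible dispatch $(0,0)$ is cheaper.

In (B), $c(p)-c(\mathbf 1)\ge2\,\mathbf 1^\top(p-\mathbf 1)+\|p-\mathbf 1\|_1$, and the symmetric inequality holds at $-\mathbf 1$. Each optimum therefore equals its load. With $\mathcal I=\{1\}$, the spliced load and dispatch are both $(-1,1,\dots,1)$. Raising $p_1$ and lowering $p_2$ by the same small amount is feasible and reduces the cost.

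For both loads in each setting, $c(p)-c^*$ is at least a positive multiple of the distance to the optimum when $p\in\mathcal S$. Projecting $p(t)$ onto $\mathcal S$ shows that its distance to the optimum is $O(E(t))$. Theorem 3 now gives the claim. ∎

**Remark 3.** Setting (A) has smooth, strongly convex costs and is strictly feasible, so it satisfies the assumptions of [1]. The obstruction comes from the lack of communication. Buses that could exchange their loads would apply the optimum at once, and $E$ would decay exponentially whatever the measurement errors. ∎

**Remark 4.** The integrability condition in Theorem 1(B) cannot be replaced by $\zeta(t)\to0$, for any local policy. Suppose a policy achieved $E(t)\to0$ in setting (A) under all bounded vanishing errors. Then $p\to q$ and $p'\to q'$. The error constructed in the proof of Theorem 3 would be bounded and vanishing, which gives the same contradiction. ∎

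## VI. Conclusion

For a stable linear grid with convex costs, a constant feasible load and a nonzero control range at every bus, the line-constrained OFC problem can be solved from every initial state without communication or clock synchronization. Among deterministic local controllers that tolerate integrable measurement errors, the best worst-case rate is $1/t$ up to logarithmic factors. The exact logarithmic order, nonlinear power flow, and the finite-time performance on detailed inverter models are not settled here.

## Appendix

### A. The Model (1)–(2) Satisfies Assumption 1

Take as state the GFM frequencies and $\phi=\Pi^\top\theta$, which ranges over the subspace $\mathbf 1^\top D\phi=0$. Then $P=BC^\top\phi$ and $\dot\phi=\Pi^\top\omega$. At GFL buses, $\omega_i=(p_i-d_i-(L\phi)_i)/D_i$. This is a linear system whose equilibria satisfy the droop law.

For zero input, $\frac12\omega^\top M\omega+\frac12\phi^\top L\phi$ is positive definite in the state and has derivative $-\omega^\top D\omega$. If $\omega\equiv0$, then $L\phi=0$ and hence $\phi=0$. By LaSalle's principle, the state matrix is Hurwitz.

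### B. Two Qualifications to the Statements in [1]

*Multipliers need not converge.* With unit step sizes and inactive line limits, the distributed controller of [1] is
$$\dot p=\operatorname{Proj}_{\mathcal P}\big(p-\alpha(\nabla c(p)+\omega+\mu)\big)-p,\qquad\dot\mu=p-d-L\psi,\qquad\dot\psi=L\mu.$$
Take a three-bus path with $B=I$, line limits $\pm1$, $c_i(p)=p^2/2$, $d=(1,2,1)$ and $\mathcal P=[-1,1]\times[-3,3]\times[-1,1]$. This instance is strictly feasible. The vector $a=(1,0,-1)$ satisfies $La=a$, and
$$p=d,\qquad\omega=0,\qquad P=0,\qquad\mu=-2\cdot\mathbf 1+\tfrac12a\cos t,\qquad\psi=\tfrac12a\sin t$$
is a periodic solution with zero line multipliers. Its physical variables are optimal, but $\mu$ and $\psi$ do not converge.

*The local law is not exactly optimal.* From the zero initial state and with inactive limits, the local law of [1] can come to rest only where $c_i'(p_i)=-\epsilon_{\mu_i}D_i\theta_i$, with $\epsilon_{\mu_i}$ its integral gain. Take two buses with $B=1$, $\epsilon_{\mu_i}D_i=1$, $c_i(p)=p^2/2$ and $d=(1,0)$. Then $p_i=-\theta_i$, $p_1-1=\theta_1-\theta_2$ and $p_1+p_2=1$. Hence $p=(2/3,1/3)$, whereas the optimum is $(1/2,1/2)$. This is the gap studied in [7].
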